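# A Short Proof of ℓ^∞-Error Bounds for Spectral Ranking Under Semi-Random Adversaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rank centrality estimates the parameters of the Bradley-Terry-Luce (BTL) model by the stationary distribution of a Markov chain built from pairwise comparisons. Makur and Singh stated entry-wise error bounds for this algorithm, and for a weighted variant, when a semi-random adversary chooses the observation graph. We derive all three of their theorems from one short argument on a fixed graph. The argument tracks the effect of reversing a single comparison, and the only concentration result it imports is Hoeffding's scalar inequality. It also removes two of the three terms in their weighted bound and relaxes their density requirement from $np\gtrsim\sqrt n$ to $np\gtrsim\log n$.**

## I. Introduction

Many ranking problems ask for the strengths of $n$ items given the outcomes of contests between pairs. In the *Bradley-Terry-Luce* (BTL) model [1], [2], item $i$ has a skill $\alpha_i$ and beats item $j$ with probability $\alpha_i/(\alpha_i+\alpha_j)$. The *rank centrality* algorithm [3] estimates the skills by the stationary distribution of a random walk that moves from losers to winners. To identify the best items, every entry of this estimate must be accurate.

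Makur and Singh [4] consider a *semi-random adversary*, which observes each pair with a probability of its choice, subject to a lower bound $p$. Their main theorem [4, Theorem 1] states that rank centrality has relative $\ell^\infty$-error $O(\gamma^{-1}\sqrt{\log n/(npk)})$, where $\gamma$ bounds the spectral gap from below and $k$ is the number of comparisons per observed pair. Their Theorems 2 and 3 treat a weighted algorithm by a separate analysis, which reaches the rate of uniform sampling when $np\gtrsim\sqrt n$.

We prove all three theorems together, and number our statements to match theirs. The balance equations express the difference between the relative errors of two items as a sum of centered comparison outcomes. The coefficients in this sum depend on the data, but reversing one outcome is a rank-one perturbation that changes them very little. A single exponential moment calculation then gives the result.

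### A. Related Work

The sharp entry-wise rate for Erdős-Rényi graphs is due to [5]. Its leave-one-out proof combines a spectral norm bound for the noise, an eigenvector perturbation theorem, an $\ell^2$-error bound, and $n$ auxiliary chains. It also uses the randomness of the edges at each vertex. The proofs in [4] are deferred, but the unweighted one is described as resting on a row-concentration property of this kind [6]. The later paper [7] proves the unweighted bound under two further hypotheses, namely $k\ge5$ and a bound on the variation of the sampling probabilities at each vertex. Our proof needs neither these hypotheses nor the ingredients just listed.

For arbitrary graphs, the closest result is that of Yang and Ma [8]. Their level-set argument gives a bound that depends on the graph only through its algebraic connectivity, and it tolerates a stronger adversary. Under uniform sampling, however, their bound exceeds the rate in [4] by a factor of $\log n$, so it does not imply the theorems considered here. Maximum likelihood estimation on general graphs is analyzed through electrical potentials in [9]–[11], and [10] introduced the reweighting used in [4].

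Several of our tools are borrowed. We use potentials as in [9]–[11], and versions of the $\ell^1$ estimate in Lemma 2 appear in [11]–[13]. Perturbation identities like the one in Lemma 3 go back to [14]. Bounding $\mathbb E[f\mathrm e^{\theta f}]$ by changing one coordinate is Chatterjee's form of Stein's method [15], and one-sided differences are a standard way to handle maxima [16]. Our contribution is to make these tools apply to rank centrality, by normalizing the estimate by its largest entry and using the scalar criterion of Lemma 1.

### B. Notation

We write $[n]=\{1,\dots,n\}$, $e_i$ for the standard basis vectors, $\mathbf 1_n$ for the all-ones vector, and $\mathbb I\{\cdot\}$ for an indicator. For a matrix, $\|\cdot\|_2$ is the operator norm. As in [4], eigenvalues $\lambda_1,\dots,\lambda_n$ are listed in decreasing order of absolute value, so $\lambda_{n-1}$ of a Laplacian is its second smallest eigenvalue. Logarithms are natural.

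## II. Problem Formulation

There are $n\ge2$ items with positive skills satisfying $\max_i\alpha_i/\min_i\alpha_i\le h$ for a constant $h$. The probability that $j$ beats $i$, and the vector to be estimated, are

$$p_{ij}=\frac{\alpha_j}{\alpha_i+\alpha_j},\qquad \pi=\frac{(\alpha_1,\dots,\alpha_n)}{\sum_i\alpha_i}.$$

The semi-random observation graph $\mathcal G=([n],\mathcal E)$ contains each pair $\{i,j\}$ independently with probability $q_{ij}\in[p,1]$. Given $\mathcal G$, each edge is compared $k\ge1$ times, and all outcomes are independent. Let $\hat p_{ij}=1-\hat p_{ji}$ be the fraction of the comparisons between $i$ and $j$ won by $j$.

Choose $d>0$ at least as large as the maximum degree $d_{\max}$. The canonical and empirical Markov matrices have entries

$$S_{ij}=\frac{p_{ij}}d,\qquad \hat S_{ij}=\frac{\hat p_{ij}}d\qquad\text{for }\{i,j\}\in\mathcal E. \tag{1}$$

Their other off-diagonal entries are zero, and their diagonals make each row sum to one. The matrix $S$ is reversible with respect to $\pi$. Rank centrality returns a stationary distribution $\hat\pi$ of $\hat S$, selected by any rule if there are several.

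## III. Entry-wise Error Bounds for Rank Centrality

We first state the main theorem of [4], with explicit constants that we have not tried to optimize.

**Theorem 1** (Error Bound Under a Spectral Gap)**.** *Let $\mathcal G$ be semi-random, and suppose that $\mathbb P(1-\lambda_2(S)\le\gamma)\le n^{-5}$ for some $\gamma>0$. Put $C=1600h^3$. If $np\gamma^2\ge C^2\log n$, then*

$$\frac{\|\hat\pi-\pi\|_\infty}{\|\pi\|_\infty}\le\frac C\gamma\sqrt{\frac{\log n}{npk}}$$

*with probability at least $1-(5h+2)/n^5$.*

The proof is in Section V-D. The theorem allows every $k\ge1$ and all $q_{ij}\in[p,1]$, and $\gamma$ may depend on $n$. The second summand $c_2\sqrt{\log n/(npk)}$ in [4, Theorem 1] is not needed. Apart from the gap hypothesis, the randomness of $\mathcal G$ serves only to ensure that $d_{\max}\ge np/4$. The rest follows from the fixed-graph bound in the next section.

## IV. Weighted Rank Centrality

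Give the edges weights $w_{ij}=w_{ji}\ge0$ that do not depend on the outcomes, and set $w_{ij}=0$ off $\mathcal E$. Define

$$w_{\max}=\max_{i,j}w_{ij},\qquad d_{\max}=\max_i\sum_jw_{ij},\qquad L^w=\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)^{\mathrm T}.$$

Weighted rank centrality uses $\hat S_{ij}=w_{ij}\hat p_{ij}/d$ in (1), again with $d\ge d_{\max}$. Unit weights give the original algorithm.

### A. Error Bounds for Weighted Rank Centrality

**Theorem 2** (Error Bound on a Fixed Weighted Graph)**.** *Fix a weighted graph with $\lambda_{n-1}(L^w)>0$, and suppose that*

$$\varepsilon\triangleq\frac{2h}{\lambda_{n-1}(L^w)}\sqrt{\frac{w_{\max}d_{\max}\log n}{k}}\le\frac1{400}. \tag{2}$$

*Then, with probability at least $1-5h/n^5$,*

$$\frac{\|\hat\pi-\pi\|_\infty}{\|\pi\|_\infty}\le\max_{i\in[n]}\left|\frac{\hat\pi_i}{\pi_i}-1\right|\le400\,\varepsilon.$$

Condition (2) is the sample size hypothesis of [4, Theorem 2], with its constant made explicit. The conclusion keeps only the first of the three terms in that theorem, and the assumptions $w_{\max}\le n$ and $d_{\min}\ge1$ made there are not needed.

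Against a semi-random adversary, [4] selects the weights by the matrix multiplicative weights update (MMWU) algorithm of [10]. We quote the same guarantee for it, namely [10, Lemma 1] as used in [10, Theorem 1]. Suppose a graph is obtained by adding edges to an Erdős-Rényi graph with parameter $p$, where $np/\log n$ exceeds a sufficiently large constant. Then, with probability $1-O(n^{-5})$, the algorithm computes from the graph alone weights satisfying

$$w_{\max}\le1,\qquad d_{\max}\le2np,\qquad\lambda_{n-1}(L^w)\ge cnp, \tag{3}$$

where $c>0$ is an absolute constant. This fact does not involve comparison outcomes, and we use it only for the next theorem.

**Theorem 3** (Error Bound After Reweighting)**.** *There are constants $c_0,c_1$, depending only on $h$, with the following property. If $\mathcal G$ is semi-random and $np\ge c_0\log n$, then weighted rank centrality with the MMWU weights satisfies*

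$$\frac{\|\hat\pi-\pi\|_\infty}{\|\pi\|_\infty}\le c_1\sqrt{\frac{\log n}{npk}}$$

*with probability at least $1-O(1/n^5)$.*

This contains [4, Theorem 3]. It also answers the question in [4] of weakening the condition $np\ge c_0\sqrt n$. The order $\log n$ cannot be lowered, since it is needed for the graph to be connected.

## V. Proofs

Sections V-A to V-C prove Theorem 2, and Section V-D deduces the other two theorems.

### A. The Balance Equations

Scale the skills so that $1/h\le\alpha_i\le1$, and put

$$a=\frac{w_{\max}}k,\qquad D=d_{\max},\qquad\mu=\frac{\lambda_{n-1}(L^w)}{2h},\qquad\sigma^2=\frac{aD}{\mu^2}.$$

Thus $\varepsilon^2=\sigma^2\log n$.

Index the individual comparisons by $s$, so that each edge has $k$ indices. In any expression indexed by $s$, the letters $u<v$ denote the two items compared. Let $Z_s=\mathbb I\{v\text{ wins comparison }s\}$, and define

$$\xi_s=Z_s-p_{uv},\qquad a_s=\frac{w_{uv}}k\le a,\qquad b_s=e_u-e_v,\qquad\beta_s=\alpha_ue_u+\alpha_ve_v.$$

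The numbers $a_s$ at any one vertex sum to at most $D$. Hence, for all $y\in\mathbb R^n$,

$$\sum_sa_s|b_s^{\mathrm T}y|\le D\|y\|_1,\qquad y^{\mathrm T}L^wy=\sum_sa_s(b_s^{\mathrm T}y)^2\le2D\|y\|_2^2. \tag{4}$$

In particular $\mu\le D$, and so $a/\mu\le\sigma^2$.

Define a matrix $\hat L$ by

$$\hat Ly=\sum_sa_s\big(Z_s\alpha_uy_u-(1-Z_s)\alpha_vy_v\big)b_s. \tag{5}$$

Substituting $Z_s=p_{uv}+\xi_s$ gives

$$\hat L=L+\sum_sa_s\xi_sb_s\beta_s^{\mathrm T},\qquad L\triangleq\sum_sa_s\frac{\alpha_u\alpha_v}{\alpha_u+\alpha_v}b_sb_s^{\mathrm T}. \tag{6}$$

Since $\alpha_u\alpha_v/(\alpha_u+\alpha_v)\ge1/(2h)$, the eigenvalues of the Laplacian $L$ on $\mathbf 1_n^\perp$ are at least $\mu$.

We regard $\hat\pi$ as a function of the outcomes, conditioning on any auxiliary randomness in the selection rule. Let $z$ be the probability vector proportional to $(\hat\pi_i/\alpha_i)_{i\in[n]}$, and set

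$$M=\|z\|_\infty,\qquad x=z/M\in[0,1]^n.$$

The $i$th entry of (5) is $\sum_jw_{ij}(\hat p_{ij}\alpha_iy_i-\hat p_{ji}\alpha_jy_j)$. Stationarity of $\hat\pi$ therefore says that $\hat Lz=\hat Lx=0$. Our goal is to show that $x$ is nearly constant.

### B. Three Lemmas

The first lemma shows that $n$ scalar inequalities suffice to invert $\hat L$ on $\mathbf 1_n^\perp$.

**Lemma 1** (Invertibility)**.** *Let $r=\hat L\mathbf 1_n$ and $\mathcal A=\{\min_ir_i\ge-\mu\}$. Then $\mathbb P(\mathcal A^c)\le n\mathrm e^{-1/(2\sigma^2)}$. On $\mathcal A$, we have $y^{\mathrm T}\hat Ly\ge\frac\mu2\|y\|_2^2$ for all $y\perp\mathbf 1_n$.*

*Proof.* Hoeffding's inequality [16] states that a sum of independent centered variables, with ranges of lengths $\ell_s$, falls below $-\mu$ with probability at most $\exp(-2\mu^2/\sum_s\ell_s^2)$. By (6), each $r_i$ is such a sum over the comparisons involving $i$, with $\ell_s\le2a_s$. Thus $\sum_s\ell_s^2\le4aD$, and a union bound gives the first claim.

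For the second, apply the identity

$$(y_u-y_v)(Py_u-Qy_v)=\frac{P+Q}2(y_u-y_v)^2+\frac{P-Q}2(y_u^2-y_v^2)$$

to each term of (5), with $P=Z_s\alpha_u$ and $Q=(1-Z_s)\alpha_v$. Whichever item wins, $P+Q\ge1/h$. Hence, on $\mathcal A$,

$$y^{\mathrm T}\hat Ly\ge\frac1{2h}y^{\mathrm T}L^wy+\frac12\sum_ir_iy_i^2\ge\mu\|y\|_2^2-\frac\mu2\|y\|_2^2.\qquad\blacksquare$$

Now fix two items $i\ne j$. Let $g\perp\mathbf 1_n$ solve $Lg=e_i-e_j$, and put $J_s=a_s|b_s^{\mathrm T}g|$. These quantities are deterministic, and $\|g\|_2\le\sqrt2/\mu$.

**Lemma 2** (Total Current)**.** *We have $\sum_sJ_s\le(3D/\mu)\log n$ and $\sum_sJ_s\le2hn$.*

*Proof.* Write $g=\int_0^\infty\mathrm e^{-tL}(e_i-e_j)\,dt$. The integrand has $\ell^1$-norm at most $2$, because $\mathrm e^{-tL}$ is doubly stochastic. Its $\ell^2$-norm is at most $\sqrt2\,\mathrm e^{-\mu t}$. Therefore

$$\|g\|_1\le\int_0^\infty\min\{2,\sqrt{2n}\,\mathrm e^{-\mu t}\}\,dt=\frac{2+\log(n/2)}\mu\le\frac{3\log n}\mu,$$

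and (4) gives the first bound.

For the second, let $\nu_l$ be the number of entries of $g$ strictly smaller than $g_l$. The integer $b_s^{\mathrm T}\nu$ has the same sign as $b_s^{\mathrm T}g$, so $|b_s^{\mathrm T}g|\le(b_s^{\mathrm T}\nu)(b_s^{\mathrm T}g)$. Summing gives $\sum_sJ_s\le2h\,\nu^{\mathrm T}Lg=2h(\nu_i-\nu_j)\le2hn$. $\blacksquare$

For any function $F$ of the outcomes, let $F^{(s)}$ be its value after $Z_s$ is replaced by $1-Z_s$. We will need only those reversals that do not increase $M$, so we define

$$\Delta_{s,l}=|x_l^{(s)}-x_l|\;\mathbb I\{M^{(s)}\le M\}.$$

**Lemma 3** (Reversing One Comparison)**.** *On $\mathcal A$, every $l\in[n]$ satisfies*

$$\max_s\Delta_{s,l}\le\frac{12a}\mu,\qquad\sum_sJ_s\Delta_{s,l}\le23\sigma^2.$$

*Proof.* The range of $\hat L$ lies in $\mathbf 1_n^\perp$. By Lemma 1, its restriction to $\mathbf 1_n^\perp$ has an inverse $R$ with $\|R\|_2\le2/\mu$. Extend $R$ by $R\mathbf 1_n=0$. Its rows $\rho_l=R^{\mathrm T}e_l$ then satisfy $\|\rho_l\|_2\le2/\mu$. Choose $m$ with $z_m=M$. Neither $R$ nor $m$ depends on $s$.

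Suppose that $M^{(s)}\le M$, and let $\delta=(z^{(s)}-z)/M$, which is orthogonal to $\mathbf 1_n$. Since $\hat Lz=\hat L^{(s)}z^{(s)}=0$, equation (6) gives

$$\hat L\delta=\frac{(\hat L-\hat L^{(s)})z^{(s)}}M=\pm a_s\frac{\beta_s^{\mathrm T}z^{(s)}}M\,b_s.$$

As $0\le\beta_s^{\mathrm T}z^{(s)}\le2M$, applying $R$ shows that $|\delta_l|\le2a|b_s^{\mathrm T}\rho_l|$ for every $l$. Moreover,

$$x^{(s)}-x=\delta+\Big(1-\frac{M^{(s)}}M\Big)x^{(s)},\qquad0\le1-\frac{M^{(s)}}M\le\frac{z_m-z_m^{(s)}}M=-\delta_m.$$

It follows that

$$\Delta_{s,l}\le2a\big(|b_s^{\mathrm T}\rho_l|+|b_s^{\mathrm T}\rho_m|\big), \tag{7}$$

and this holds trivially when $M^{(s)}>M$.

The right side of (7) is at most $8\sqrt2\,a/\mu\le12a/\mu$. By Cauchy-Schwarz and (4), each row $\rho$ of $R$ satisfies

$$\sum_sJ_s|b_s^{\mathrm T}\rho|\le2D\|g\|_2\|\rho\|_2\le4\sqrt2\,D/\mu^2.$$

So (7) also gives $\sum_sJ_s\Delta_{s,l}\le16\sqrt2\,\sigma^2\le23\sigma^2$. $\blacksquare$

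### C. Proof of Theorem 2

Let $f=x_i-x_j$ and $\theta=\varepsilon/\sigma^2$, so that $\theta\varepsilon=\log n$. From $\hat Lx=0$ and (6),

$$f=g^{\mathrm T}Lx=-\sum_sa_s(b_s^{\mathrm T}g)\,\xi_s\,\beta_s^{\mathrm T}x. \tag{8}$$

Put

$$H_s=(\beta_s^{\mathrm T}x)\,\mathrm e^{\theta f},\qquad\Gamma_s=|H_s^{(s)}-H_s|\;\mathbb I\{M^{(s)}\le M\}.$$

Condition on all outcomes except $Z_s$. The conditional mean of $\xi_sH_s$ has absolute value $p_{uv}(1-p_{uv})|H_s^{(s)}-H_s|$. At least one of the two values of $Z_s$ makes $M^{(s)}\le M$, and each value has probability at least $p_{uv}(1-p_{uv})$. Hence $|\mathbb E[\xi_sH_s]|\le\mathbb E[\Gamma_s]$, and (8) yields

$$\mathbb E[f\mathrm e^{\theta f}]\le\mathbb E\Big[\sum_sJ_s\Gamma_s\Big]. \tag{9}$$

We first bound this sum on $\mathcal A$. If $M^{(s)}\le M$, then Lemma 3 gives

$$\theta|f^{(s)}-f|\le\theta(\Delta_{s,i}+\Delta_{s,j})\le24\theta a/\mu\le24\varepsilon\le1.$$

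We use $|\mathrm e^t-1|\le2|t|$ for $|t|\le1$, together with $0\le\beta_s^{\mathrm T}x^{(s)}\le2$, in the decomposition

$$H_s^{(s)}-H_s=\beta_s^{\mathrm T}(x^{(s)}-x)\,\mathrm e^{\theta f}+(\beta_s^{\mathrm T}x^{(s)})\big(\mathrm e^{\theta f^{(s)}}-\mathrm e^{\theta f}\big).$$

This gives $\Gamma_s\le\big(24a/\mu+4\theta(\Delta_{s,i}+\Delta_{s,j})\big)\mathrm e^{\theta f}$. By Lemmas 2 and 3, on $\mathcal A$,

$$\sum_sJ_s\Gamma_s\le\big(72\sigma^2\log n+184\,\theta\sigma^2\big)\mathrm e^{\theta f}=(72\varepsilon^2+184\varepsilon)\,\mathrm e^{\theta f}\le185\varepsilon\,\mathrm e^{\theta f}.$$

On $\mathcal A^c$ we use the normalization $x\in[0,1]^n$, which holds for all outcomes. It places $H_s$ and $H_s^{(s)}$ in $[0,2\mathrm e^\theta]$, so $\sum_sJ_s\Gamma_s\le4hn\mathrm e^\theta$ by Lemma 2. Inserting both bounds into (9) and applying Lemma 1, we obtain

$$\mathbb E\big[(f-185\varepsilon)\mathrm e^{\theta f}\big]\le4hn^2\,\mathrm e^{\theta-1/(2\sigma^2)}. \tag{10}$$

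Let $U=\theta(f-185\varepsilon)$. Multiply (10) by $\theta\mathrm e^{-185\theta\varepsilon}$, which is at most $\mathrm e^\theta$. Since $\log n=\varepsilon^2/\sigma^2$ and $\theta=\varepsilon/\sigma^2$, this gives

$$\mathbb E[U\mathrm e^U]\le4h\exp\left(\frac{2\varepsilon^2+2\varepsilon-1/2}{\sigma^2}\right)\le4h.$$

The inequality $\mathrm e^t\le1+t\mathrm e^t$ holds for all real $t$, so $\mathbb E[\mathrm e^U]\le5h$. By Markov's inequality,

$$\mathbb P(x_i-x_j>192\varepsilon)=\mathbb P(U>7\log n)\le5h/n^7.$$

Take a union bound over ordered pairs $(i,j)$, and recall that $\max_lx_l=1$. With probability at least $1-5h/n^5$, every entry of $x$ lies in $[1-192\varepsilon,1]$, and hence so does $\bar x=\sum_l\pi_lx_l$. Since $\hat\pi_l/\pi_l=x_l/\bar x$, we conclude that

$$\max_l\left|\frac{\hat\pi_l}{\pi_l}-1\right|\le\frac{192\varepsilon}{1-192\varepsilon}\le400\,\varepsilon.\qquad\blacksquare$$

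### D. Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Take unit weights. The gap hypothesis forces $\gamma<2$, so $np\ge80\log n$. The degree $X$ of vertex 1 is a sum of independent Bernoulli variables with $\mathbb EX\ge np/2$. The Chernoff bound $\mathbb P(X\le\mathbb EX/2)\le\mathrm e^{-\mathbb EX/8}$ and the gap hypothesis show that, with probability at least $1-2/n^5$,

$$d_{\max}\ge np/4\qquad\text{and}\qquad1-\lambda_2(S)>\gamma.$$

Condition on a graph with these properties.

Let $\lambda_*$ be the second largest eigenvalue of $S$ in the usual order of the reals, so that $\lambda_*\le|\lambda_2(S)|$. If $\lambda_2(S)\ge0$, then $1-\lambda_*>\gamma$. If $\lambda_2(S)<0$, then $S_{ll}\ge1/(1+h)$ and Gershgorin's theorem give $1-|\lambda_2(S)|\ge2/(1+h)\ge1/h$. In both cases $1-\lambda_*\ge\gamma/(2h)$.

Let $y\perp\mathbf 1_n$ be a unit eigenvector of $L^w$ for $\lambda_{n-1}(L^w)$. The variational formula for the gap of a reversible chain [17] gives

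$$1-\lambda_*\le\frac{\sum_{\{u,v\}\in\mathcal E}\pi_uS_{uv}(y_u-y_v)^2}{\min_{t\in\mathbb R}\sum_l\pi_l(y_l-t)^2}\le\frac{h\,\lambda_{n-1}(L^w)}{2d}.$$

Here we used $\pi_uS_{uv}=\pi_u\pi_v/(d(\pi_u+\pi_v))\le\|\pi\|_\infty/(2d)$, and the fact that the denominator is at least $\min_l\pi_l$. Thus $\lambda_{n-1}(L^w)\ge\gamma d_{\max}/h^2$, and

$$\varepsilon\le\frac{2h^3}\gamma\sqrt{\frac{\log n}{d_{\max}k}}\le\frac{4h^3}\gamma\sqrt{\frac{\log n}{npk}}\le\frac1{400}.$$

Theorem 2 now gives the claim. $\blacksquare$

*Proof of Theorem 3.* Generate $\mathcal G$ from independent uniform variables $T_{ij}\in[0,1]$, keeping the pairs with $T_{ij}\le q_{ij}$. The pairs with $T_{ij}\le p$ form an Erdős-Rényi subgraph, so (3) holds with probability $1-O(n^{-5})$. Condition on a graph and weights satisfying (3). Then

$$\varepsilon\le\frac{3h}c\sqrt{\frac{\log n}{npk}},$$

which is at most $1/400$ when $c_0$ is large enough. Theorem 2 gives the claim with $c_1=1200h/c$. $\blacksquare$

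## References

[1] R. A. Bradley and M. E. Terry, "Rank analysis of incomplete block designs. I. The method of paired comparisons," *Biometrika*, vol. 39, pp. 324–345, 1952.

[2] R. D. Luce, *Individual Choice Behavior: A Theoretical Analysis*. Wiley, 1959.

[3] S. Negahban, S. Oh, and D. Shah, "Rank centrality: Ranking from pairwise comparisons," *Operations Research*, vol. 65, no. 1, pp. 266–287, 2017.

[4] A. Makur and J. Singh, "ℓ^∞-error bounds for spectral ranking under semi-random adversaries," manuscript.

[5] Y. Chen, J. Fan, C. Ma, and K. Wang, "Spectral method and regularized MLE are both optimal for top-K ranking," *The Annals of Statistics*, vol. 47, no. 4, pp. 2204–2235, 2019.

[6] E. Abbe, J. Fan, K. Wang, and Y. Zhong, "Entrywise eigenvector analysis of random matrices with low expected rank," *The Annals of Statistics*, vol. 48, no. 3, pp. 1452–1474, 2020.

[7] D. Lee, A. Makur, and J. Singh, "Entrywise error bounds for spectral ranking with semi-random adversaries," arXiv:2605.23854, 2026.

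[8] Y. Yang and C. Ma, "Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs," arXiv:2610.09030, 2026.

[9] Y. Chen, "Ranking from pairwise comparisons in general graphs and graphs with locality," arXiv:2304.06821, 2023.

[10] Y. Yang, A. Chen, L. Orecchia, and C. Ma, "Top-K ranking with a monotone adversary," in *Proceedings of the 37th Conference on Learning Theory*, PMLR vol. 247, 2024, pp. 5123–5162. Statement numbers refer to arXiv:2402.07445.

[11] R. Han, Y. Luo, and Y. Xu, "Bradley-Terry model under general comparison graphs," arXiv:2610.06237, 2026.

[12] J. Kelner and P. Maymounkov, "Electric routing and concurrent flow cutting," arXiv:0909.2859, 2009.

[13] L. Li and S. Sachdeva, "A new approach to estimating effective resistances and counting spanning trees in expander graphs," arXiv:2211.01468, 2022.

[14] P. J. Schweitzer, "Perturbation theory and finite Markov chains," *Journal of Applied Probability*, vol. 5, no. 2, pp. 401–413, 1968.

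[15] S. Chatterjee, "Stein's method for concentration inequalities," *Probability Theory and Related Fields*, vol. 138, pp. 305–321, 2007.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[17] D. A. Levin, Y. Peres, and E. L. Wilmer, *Markov Chains and Mixing Times*. American Mathematical Society, 2009.
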